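\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypA}{\textbf{A}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}_{N,T}}

\begin{document}

\title{On time uniform two-filter smoothing without mixing in state space models with Gaussian observation noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time uniform guarantees for particle smoothers usually assume that the hidden chain forgets its past. We show that, for a correctly specified signal observed in additive Gaussian noise, upper bounds suffice: transition densities dominated by a multiple of a probability density, a bounded signal and bounded importance weights. The chain may be reducible, periodic or time inhomogeneous. The algorithm is the linear cost two-filter smoother, restarted periodically and given one artificial state. For $N$ particles and any horizon $T\ge N$, consider the squared error of the smoothed signal, averaged over time and over the data. It is $\mathcal{O}(\log^2N/\sqrt N)$ at every noise level. Its average over an interval of noise levels is $\mathcal{O}(\log^3N/N)$, which is the Monte Carlo rate up to logarithms. Nearly the same rates hold for the higher smoothed moments of the signal, and for Euclidean models with bounded transition densities, exponential tails and a signal of polynomial growth. The proof bounds the Monte Carlo variance, summed over the meeting times of the two filters, by derivatives of bounded entropy functionals with respect to the noise level.
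\end{abstract}

\section{Introduction}
In a state space model, a Markov chain $\{X_t\}_{t\ge0}$ is seen through noisy observations $\{Y_t\}_{t\ge0}$. Marginal smoothing is the computation of the law of each $X_s$ given the whole record $Y_0,\dots,Y_T$. The two-filter algorithms of \cite{kitagawa,bdm,fwt} approximate this law by combining two independent particle filters that run in opposite directions. With $N$ particles, the version of \cite{fwt} costs $\mathcal{O}(N)$ per time step. Such a method is useful on long records only if $N$ does not have to grow with $T$.

Nguyen, Le Corff and Moulines \cite{nlm} proved deviation inequalities and central limit theorems for these algorithms. For a fixed horizon they need only upper bounds on densities and weights. Their time uniform bounds also require the transition density to be bounded from below. This \emph{strong mixing} condition was used for particle filters in \cite{dmg} and for backward smoothers in \cite{dgmo}. It makes every sampling error fade at a geometric rate.

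The condition has been relaxed in several ways, mostly for filtering. Asymptotic variances are controlled under drift or local Doeblin conditions in \cite{whiteley,dmo}. Time averaged consistency, without a rate, is proved in \cite{vanhandel} for ergodic signals and tight particle systems. Some nonergodic signals are treated in \cite{oudjane,heine}, where accurate observations of the state force the filter to be stable. See \cite{gerber,lyapunov} for recent nonasymptotic estimates based on perturbation and Lyapunov methods. The bounds of \cite{golowich} use no stability, but they require $N$ to grow polynomially with $T$. We know of no time uniform rate for a particle smoother that does not rest on a forgetting property of the model.

This paper gives such a rate when $Y_t=H_t(X_t)+\sigma\zeta_t$ with Gaussian noise $\zeta_t$. The map $H_t$ need not be one-to-one, and nothing is assumed about the ergodic behaviour of the chain. We restart the algorithm of \cite{fwt} after a number of steps of order $N/\log^2N$, and we add one state to the state space. The mean squared error on the smoothed signal is then $\mathcal{O}(\log^3N/N)$ on average over $\sigma$, and $\mathcal{O}(\log^2N/\sqrt N)$ for each $\sigma$, uniformly in $T\ge N$. The constants depend on the dynamics only through upper bounds. The guarantee is of a different kind from those of \cite{nlm}. The error is averaged over time and over observations drawn from the model, and the test functions depend on the state through the signal $H_s(X_s)$. Two-state examples show that the result fails for the unmodified algorithm, and for general test functions.

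Without forgetting, a sampling error may affect the smoothing distribution at arbitrarily distant times. We therefore bound its total effect over all times. This total is the gain in accuracy on the signal that would come from revealing one or two hidden states, multiplied by an importance weight. The artificial state turns the weight into a posterior probability. The weighted gain is then at most the rate at which a bounded functional of the posterior decreases when the noise grows.

Several ingredients have a history. The link between estimation error and the derivative of information is the identity of Guo, Shamai and Verd\'u \cite{gsv}. Averaging over the strength of the observations to obtain decorrelation appears in \cite{montanari}. Information replaces mixing in the analysis of short memory prediction in \cite{sharan}, and it controls the error of local denoisers in \cite{liu}. Particle filters run on separate segments are studied in \cite{chan}. Artificial atoms are used for regeneration in \cite{brockwell,lee}, and random particles are injected in \cite{fox}. The martingale decomposition of unnormalized particle measures is classical \cite{delmoral}. The new steps are the weighted inequality of Theorem~\ref{thm:entropy} and the reduction of the Monte Carlo error to it.

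Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:main} states the time uniform bounds. Section~\ref{sec:tools} states the variance and entropy inequalities on which they rest. Section~\ref{sec:proofs} contains the proofs.

\subsection*{Notations and conventions}
The state space $\Xset$ is a standard Borel space with a $\sigma$-finite reference measure, and a density is identified with the measure it defines. Given $X_{t-1}=x$, the state $X_t$ has density $q_t(x,\cdot)$. We let $X_{-1}$ be a fixed point, so that $q_0$ is the initial density. The observations are
\begin{equation}\label{eq:model}
Y_t=U_t+\sigma\zeta_t\;,\qquad U_t:=H_t(X_t)\in\rset^d\;,
\end{equation}
where $H_t$ is measurable and the $\zeta_t$ are independent standard Gaussian vectors, independent of the chain. The noise level $\sigma$ is known and belongs to $[\sigma_-,\sigma_+]\subset(0,\infty)$. Neither $H_t$ nor the law of the chain depends on $\sigma$. We write $x_{a:b}$ for $(x_a,\dots,x_b)$, $\mu[f]$ for the integral of $f$ under $\mu$, and $\phi_{s|T}$ for the law of $X_s$ given $Y_{0:T}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Conditional laws under a finite measure are those of its normalization, whereas expectations are not normalized.

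\section{The restarted two-filter algorithm}\label{sec:algo}
The algorithm has as parameters an integer $N\ge3$, two numbers $\kappa,R\ge1$, and probability densities $\{\gamma_t\}_{t\ge0}$, which are the artificial priors of \cite{bdm}. Set
\begin{equation}\label{eq:L}
L:=\max\left\{2,\left\lfloor\frac{N}{384\,\kappa^2\log^2N}\right\rfloor\right\}\;,\qquad\eps:=1/L\;.
\end{equation}
Split $\{0,\dots,T\}$ into consecutive blocks of length $L$, the last of which may be shorter. The blocks are processed separately. We describe the algorithm on one block $\{a,\dots,b\}$.

\subsection{Artificial state}
Add a point $\star$ to $\Xset$. Let $C_t:=\{\gamma_t>0\}$ and $\gamma_t^\star:=(1-\eps)\gamma_t+\eps\delta_\star$. For $x,x'\in\Xset$, define
\[
k_t(x,x'):=\1_{C_t}(x')\frac{q_t(x,x')}{\gamma_t(x')}\;,\qquad G_t(x):=\1_{C_t}(x)\frac{g(Y_t-H_t(x))}{g_\star(Y_t)}\;.
\]
Here $g$ is the density of $\sigma\zeta_0$, and $g_\star$ is its convolution with the uniform law on the cube $[-R-1,R+1]^d$. Set $G_t(\star):=1$, and $k_t:=1$ whenever one of its arguments is $\star$.

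This describes a chain that moves to $\star$ with probability $\eps$ at each step. There it emits a uniformly distributed signal, and it then starts afresh from the artificial prior. Define the kernels
\begin{align*}
F_t(x,\rmd x')&:=k_t(x,x')\,G_t(x')\,\gamma_t^\star(\rmd x')\;,\\
B_t(x'',\rmd x')&:=k_{t+1}(x',x'')\,G_t(x')\,\gamma_t^\star(\rmd x')\;,\\
M_t(x,x'';\rmd x')&:=k_t(x,x')\,k_{t+1}(x',x'')\,G_t(x')\,\gamma_t^\star(\rmd x')\;.
\end{align*}
Choose Markov kernels $p_t$, $\check p_t$ and $\tilde p_t$ with respect to which $F_t$, $B_t$ and $M_t$ have densities $\omega_t$, $\check\omega_t$ and $\tilde\omega_t$. These instrumental kernels may depend measurably on $\sigma$ and $Y_{a:b}$. Below, an index is drawn uniformly if all the corresponding weights vanish.

\subsection{Forward filter}
Start from $\xi_{a-1}^i=\star$ and $\omega_{a-1}^i=1$ for $1\le i\le N$. For $t=a,\dots,b$, and independently for each $i$, draw an index $I$ with probability proportional to $\omega_{t-1}^I$. Then draw $\xi_t^i\sim p_t(\xi_{t-1}^I,\cdot)$ and set $\omega_t^i:=\omega_t(\xi_{t-1}^I,\xi_t^i)$.

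\subsection{Backward filter}
This filter is simulated independently of the forward one. Start from $\check\xi_{b+1}^i=\star$ and $\check\omega_{b+1}^i=1$. For $t=b,\dots,a$, and independently for each $i$, draw $J$ with probability proportional to $\check\omega_{t+1}^J$. Then draw $\check\xi_t^i\sim\check p_t(\check\xi_{t+1}^J,\cdot)$ and set $\check\omega_t^i:=\check\omega_t(\check\xi_{t+1}^J,\check\xi_t^i)$.

\subsection{Approximation of the marginal smoothing distributions}
The filters are combined as in \cite{fwt}. For $a\le s\le b$, and independently for each $i$, draw two independent indices $I$ and $J$ with probabilities proportional to $\omega_{s-1}^I$ and $\check\omega_{s+1}^J$. Then draw
\[
\tilde\xi_s^i\sim\tilde p_s(\xi_{s-1}^I,\check\xi_{s+1}^J;\cdot)\qquad\text{and set}\qquad\tilde\omega_s^i:=\tilde\omega_s(\xi_{s-1}^I,\check\xi_{s+1}^J;\tilde\xi_s^i)\;.
\]
Let $\pi_s^N$ be the probability measure proportional to $\sum_i\tilde\omega_s^i\delta_{\tilde\xi_s^i}$. The output $\phi_{s|T}^N$ is obtained by discarding the particles located at $\star$ and normalizing again. If no weight remains, it is the Dirac mass at a fixed point of $C_s$. The cost is $\mathcal{O}(N)$ per time step.

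\section{Time uniform error bounds}\label{sec:main}
For $h:\rset^d\to\rset$, the error is measured by
\[
\risk(h,\sigma):=\frac1{T+1}\sum_{s=0}^T\PE\left[\left(\phi_{s|T}^N[h\circ H_s]-\phi_{s|T}[h\circ H_s]\right)^2\right]\;.
\]
The expectation is over the particles and over observations distributed according to \eqref{eq:model}. We use three assumptions, of which the last involves an integer $p\ge1$.

\begin{hypA}\label{A1}
For all $t\ge0$, $x\in\Xset$ and $x'\in C_t$, $q_t(x,x')\le\kappa\gamma_t(x')$ and $|H_t(x')|_\infty\le R$.
\end{hypA}

\begin{hypA}\label{A2}
The functions $G_t$, $\omega_t$, $\check\omega_t$ and $\tilde\omega_t$ are bounded by $\kappa$, for all $t$, all observations and all $\sigma\in[\sigma_-,\sigma_+]$.
\end{hypA}

\begin{hypA}\label{A3}
For all $t\ge0$, $\PP(X_t\notin C_t)\le N^{-3}$ and $\PE|U_t|_\infty^{4p}\le R^{4p}$.
\end{hypA}

Bounds on $q_t/\gamma_t$ and on the weights also appear among the fixed horizon assumptions of \cite{nlm}, although $\gamma_t$ may be improper there. If the $\gamma_t$ are positive, A\ref{A3} follows from A\ref{A1}. Its only role is to allow unbounded models to be truncated.

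Under A\ref{A1}, assumption A\ref{A2} can always be met. Let $|z|_\infty\le R$, restrict the integral that defines $g_\star$ to $z+[-1,1]^d$, and apply Jensen's inequality. This gives
\begin{equation}\label{eq:G}
g(y-z)/g_\star(y)\le(R+1)^d\,\rme^{d/(6\sigma_-^2)}\;,\qquad y\in\rset^d\;.
\end{equation}
If all three instrumental kernels equal $\gamma_t^\star$, then A\ref{A2} holds once $\kappa$ is replaced by $\kappa^2$ times the right-hand side of \eqref{eq:G}.

The main result concerns the smoothed mean of the signal.

\begin{thm}\label{thm:main}
Assume A\ref{A1}, A\ref{A2} and A\ref{A3} with $p=1$, and let $h$ be a coordinate function on $\rset^d$. There is a constant $C$, depending only on $d$, $\sigma_-$ and $\sigma_+$, such that for all $T\ge N$,
\begin{align}
\int_{\sigma_-}^{\sigma_+}\risk(h,\sigma)\,\rmd\sigma&\le C\kappa^4R^2\,\frac{\log^3N}{N}\;,\label{eq:avg}\\
\sup_{\sigma\in[\sigma_-,\sigma_+]}\risk(h,\sigma)&\le C\kappa^4R^2\,\frac{\log^2N}{\sqrt N}\;.\label{eq:sup}
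\end{align}
\end{thm}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

Every smoothed moment of the signal is approximated at nearly the same rates.

\begin{thm}\label{thm:poly}
Assume A\ref{A1}, A\ref{A2} and A\ref{A3}. Let $h$ be a polynomial of degree at most $p$ and let $\eta>0$. There are constants $C$ and $c$, depending only on $h$, $p$, $\eta$, $d$, $\sigma_-$ and $\sigma_+$, such that for all $T\ge N$,
\[
\int_{\sigma_-}^{\sigma_+}\risk(h,\sigma)\,\rmd\sigma\le C\kappa^4R^cN^{-1+\eta}\;,\qquad\sup_{\sigma\in[\sigma_-,\sigma_+]}\risk(h,\sigma)\le C\kappa^4R^cN^{-1/2+\eta}\;.
\]
\end{thm}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

The first part of the next corollary gives the convergence of the whole smoothing law of the signal. The second part covers unbounded models.

\begin{cor}\label{cor}
\begin{enumerate}[(i)]
\item Assume that A\ref{A1} and A\ref{A2} hold for every $N$, with positive $\gamma_t$ and with $\kappa$ and $R$ independent of $N$. Then, for every continuous $h$,
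\[
\lim_{N\to\infty}\ \sup_{T\ge N}\ \sup_{\sigma\in[\sigma_-,\sigma_+]}\risk(h,\sigma)=0\;.
\]
\item Let $\Xset$ be a Euclidean space with Lebesgue measure. Assume that there are $c_0<\infty$ and $\delta>0$ such that, for all $t\ge0$ and $x\in\Xset$,
\[
q_t\le c_0\;,\qquad\PE\exp(|X_t|^\delta)\le c_0\;,\qquad|H_t(x)|\le c_0(1+|x|)^{c_0}\;.
\]
Let $\gamma_t$ be uniform on the centered ball of radius $(\log(c_0N^3))^{1/\delta}$, and let all instrumental kernels equal $\gamma_t^\star$. Then Theorems~\ref{thm:main} and~\ref{thm:poly} apply with $\kappa$ and $R$ bounded by a constant times a power of $\log N$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), approximate $h$ uniformly on $[-R,R]^d$ by polynomials and use Theorem~\ref{thm:poly}. For (ii), Markov's inequality gives $\PP(X_t\notin C_t)\le N^{-3}$, and the moments of $U_t$ are bounded in $t$. The volume of the ball and the supremum of $|H_t|$ on it grow at most like powers of $\log N$. The claim then follows from \eqref{eq:G}.
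\end{proof}

Part (ii) includes stable linear Gaussian models with nondegenerate initial law and state noise. It also includes the usual benchmark $X_t=X_{t-1}/2+25X_{t-1}/(1+X_{t-1}^2)+8\cos(1.2t)+\text{Gaussian noise}$, with Gaussian $X_0$ and $H_t(x)=x^2/20$.

\begin{rem}[Rates]
For independent hidden states the algorithm is importance sampling with $N$ draws, so the power of $N$ in \eqref{eq:avg} cannot be improved. By Markov's inequality, for given $N$ and $T$ the error exceeds $K$ times the right-hand side of \eqref{eq:avg} on a set of noise levels of measure at most $1/K$. We do not know whether the exponent $1/2$ in \eqref{eq:sup} is optimal.
\end{rem}

\begin{rem}[Two examples]
Let $X_0$ be uniform on $\{-1,1\}$ and $X_t=X_0$ for all $t$. This chain satisfies the bound on $q_t$ in A\ref{A1} with $\gamma_t$ uniform and $\kappa=2$.
\begin{enumerate}[(i)]
\item \emph{The algorithm has to be modified.} Take $H_t=0$ for $t\le T/2$ and $H_t(x)=x$ afterwards. Run a bootstrap forward filter with no restart and no artificial state. Until time $T/2$ it is a neutral Wright--Fisher population, independent of $X_0$. For fixed $N$ and $T\to\infty$, all its particles then equal $-X_0$ with probability tending to $1/2$. On this event, every later two-filter estimate of the signal is either undefined or equal to $-X_0$. The exact smoothed mean tends to $X_0$.
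\item \emph{The test functions have to be restricted.} Take $H_0(x)=x$ and $H_t=0$ for $t\ge1$. Then $\PE[X_s|Y_{0:T}]=\tanh(Y_0/\sigma^2)$ for all $s$, but after the first block our algorithm does not use $Y_0$.
\end{enumerate}
\end{rem}

\section{Monte Carlo variance and entropy dissipation}\label{sec:tools}
Fix a block $\{a,\dots,b\}$. For $a\le t\le u\le b$, let $Z_{t,u}$ be the mass of the path measure
\begin{equation}\label{eq:path}
F_t(\star,\rmd x_t)F_{t+1}(x_t,\rmd x_{t+1})\cdots F_u(x_{u-1},\rmd x_u)=B_u(\star,\rmd x_u)\cdots B_t(x_{t+1},\rmd x_t)\;,
\end{equation}
and let $\pi^{t:u}$ be its normalization. Set $Z_{t,t-1}:=1$, $Z:=Z_{a,b}$ and $\pi:=\pi^{a:b}$. The marginals of $\pi$ are written $\pi_t$ and $\pi_{t,u}$. A visit to $\star$ cuts a path into independent pieces. Hence, for $t<u$,
\begin{equation}\label{eq:star}
\theta_t:=\pi(X_t=\star)=\eps\,\frac{Z_{a,t-1}Z_{t+1,b}}{Z}\;,\qquad\theta_{t,u}:=\pi(X_t=X_u=\star)=\eps^2\,\frac{Z_{a,t-1}Z_{t+1,u-1}Z_{u+1,b}}{Z}\;.
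\end{equation}
Let $\Theta$ be the largest expected number of visits to $\star$ under the laws $\pi^{a:t}$ and $\pi^{t:b}$, $a\le t\le b$.

The first result holds for fixed observations. It refines the decomposition into a forward term, a backward term and a remainder given in \cite[Section~4]{nlm}. The size of each term is governed by the posterior probabilities \eqref{eq:star}.

\begin{prop}\label{prop:var}
Assume A\ref{A1} and A\ref{A2}. Fix the observations and $s\in\{a,\dots,b\}$. There is an event $\Omega_s$, on which $\pi_s^N$ is well defined, such that
\[
\PP(\Omega_s^c)\le6L\exp\left(-\frac{N\eps}{96\kappa^2\Theta}\right)\;,\qquad\PE\left[\1_{\Omega_s}\pi_s^N(\{\star\})\right]\le2\theta_s\;.
\]
Moreover, for every bounded measurable $f$ with $\pi_s[f]=0$,
\[
\frac14\PE\left[\1_{\Omega_s}\pi_s^N[f]^2\right]\le\frac{4\kappa}{N\eps}\theta_s\pi_s[f^2]+\frac{2\kappa^2}{N\eps}\sum_{t\ne s}\theta_t\pi_t[f_t^2]+\left(\frac{2\kappa^2}{N\eps}\right)^2\sum_{t<s<u}\theta_{t,u}\pi_{t,u}[f_{t,u}^2]\;,
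\]
where $f_t$ and $f_{t,u}$ are the conditional expectations of $f(X_s)$ under $\pi$ given $X_t$ and given $(X_t,X_u)$.
\end{prop}
\begin{proof}
See Section~\ref{proof:var}.
\end{proof}

Under strong mixing, $f_t$ would decay geometrically in $|t-s|$. Here we sum over $s$ and apply the following inequality, in which no Markov structure is assumed.

Let $\sP$ be a nonzero measure of mass at most one, with integral $\sE$. It carries a bounded vector $U\in\rset^n$, a variable $W$ with values in a standard Borel space, and an event $A$. Let $Y=U+\sigma\zeta$, where $\zeta$ is standard Gaussian and independent of $(U,W,A)$. Set
\[
\theta(Y):=\sP(A\,|\,Y)\;,\qquad V(Y):=\sE\Big[\big|\sE[U|Y,W]-\sE[U|Y]\big|^2\,\Big|\,Y\Big]\;.
\]

\begin{thm}\label{thm:entropy}
Let $\alpha\in(0,1]$ and $\beta\ge1$, and assume that $\sP(A)\le\alpha$. Assume also that there is a probability measure $\nu$ such that, for all $y$ and all $\sigma\in[\sigma_-,\sigma_+]$, the law of $W$ given $Y=y$ has a density bounded by $\rme^\beta$ with respect to $\nu$. Then, with $\ell:=\log(\rme/\alpha)$,
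\[
\int_{\sigma_-}^{\sigma_+}\sE[\theta(Y)V(Y)]\,\frac{\rmd\sigma}{\sigma^3}\le10\,\alpha\ell\beta^2\;,\qquad\sup_{\sigma\in[\sigma_-,\sigma_+]}\frac{\sE[\theta(Y)V(Y)]}{\sigma^2}\le80\,\alpha\ell\beta^2\sqrt n\;.
\]
\end{thm}
\begin{proof}
See Section~\ref{proof:entropy}.
\end{proof}

The first bound is independent of $n$, although $V$ is a sum of $n$ terms. Both bounds are nearly proportional to $\alpha$. This will cancel the factors $1/\eps$ in Proposition~\ref{prop:var}.

The last tool passes from means to higher moments. In the same setting, let $U=U_{a:b}$ with each $U_s$ in $[-R-1,R+1]^d$, and define
\begin{equation}\label{eq:e}
e_s(h):=\alpha^{-1}\,\sE\Big[\theta(Y)\big(\sE[h(U_s)|Y,W]-\sE[h(U_s)|Y]\big)^2\Big]\;.
\end{equation}
If $z_1,\dots,z_d$ are the coordinate functions, then $\sum_{s,i}e_s(z_i)=\alpha^{-1}\sE[\theta V]$.

\begin{lem}\label{lem:poly}
For every polynomial $h$ and every $\eta>0$, there are $C$ and $c$, depending only on $h$, $\eta$, $d$, $\sigma_-$ and $\sigma_+$, such that for all $N\ge1$,
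\[
e_s(h)\le CR^cN^\eta\left(\sum_{i=1}^de_s(z_i)+\frac1N\right)\;.
\]
\end{lem}
\begin{proof}
See Section~\ref{proof:poly}.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:var}}\label{proof:var}
Let $\Phi_{a-1}$, $\Phi^N_{a-1}$, $\Psi_{b+1}$ and $\Psi^N_{b+1}$ all equal $\delta_\star$. Define $\Phi_t:=\Phi_{t-1}F_t$, $\Psi_t:=\Psi_{t+1}B_t$ and
\begin{gather*}
\Phi_t^N:=\frac{\Phi_{t-1}^N[\1]}{N}\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i}\;,\qquad\Psi_t^N:=\frac{\Psi_{t+1}^N[\1]}{N}\sum_{i=1}^N\check\omega_t^i\delta_{\check\xi_t^i}\;,\\
\Gamma_s^N:=\frac{\Phi_{s-1}^N[\1]\,\Psi_{s+1}^N[\1]}{N}\sum_{i=1}^N\tilde\omega_s^i\delta_{\tilde\xi_s^i}\;.
\end{gather*}
Given the preceding steps, each of these three measures is an average of $N$ independent and identically distributed terms. Their conditional means are $\Phi_{t-1}^NF_t$, $\Psi_{t+1}^NB_t$ and $(\Phi_{s-1}^N\otimes\Psi_{s+1}^N)M_s$. Hence their expectations are $\Phi_t$, $\Psi_t$ and $Z\pi_s$. Also $\pi_s^N=\Gamma_s^N/\Gamma_s^N[\1]$.

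\paragraph{Step 1: normalizing constants.}
For fixed $u$, the process
\[
\Lambda_{t,u}:=\Phi_t^N[F_{t+1}\cdots F_u\1]/Z_{a,u}\;,\qquad a-1\le t\le u\;,
\]
is a martingale started at one, and $\Lambda_{t,t}=\Phi_t^N[\1]/Z_{a,t}$. Since $k_{t+1}\le\kappa$, we have $F_{t+1}\cdots F_u\1\le\kappa Z_{t+1,u}$. On $\{\Lambda_{t-1,t-1}\le2\}$, the $N$ terms whose average is $\Lambda_{t,u}$ are therefore bounded by
\[
2\kappa^2Z_{a,t-1}Z_{t+1,u}/Z_{a,u}=2\kappa^2\eps^{-1}\pi^{a:u}(X_t=\star)\;.
\]
These bounds sum over $t$ to at most $2\kappa^2\Theta/\eps$.

Suppose that some $\Lambda_{t,u}$ lies outside $[1/2,3/2]$, and take the smallest such $t$. Then $\Lambda_{j-1,j-1}\le2$ for all $j\le t$. By Lemma~\ref{lem:mart} and a union bound over $u$, this happens with probability at most $2L\exp(-N\eps/(48\kappa^2\Theta))$. The same holds for the backward martingales $\check\Lambda_{u,t}:=\Psi_u^N[B_{u-1}\cdots B_t\1]/Z_{t,b}$, $t\le u\le b+1$.

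Now reveal the forward steps $a,\dots,s-1$, then the backward steps $b,\dots,s+1$, and finally the combination step. Consider the martingale of conditional expectations of $\Gamma_s^N[\1]/Z$.
\begin{itemize}
\item At the forward step $t$, it equals $\Lambda_{t,b}$. Its terms are at most $2\kappa^2\theta_t/\eps$ on $\{\Lambda_{t-1,t-1}\le2\}$.
\item At the backward step $t$, it equals $\Psi_t^N[\varphi]/Z$, where
\[
\varphi(x):=(\Phi_{s-1}^NF_s\cdots F_{t-1})[k_t(\cdot,x)]\le\kappa\Lambda_{s-1,t-1}Z_{a,t-1}\;.
\]
Its terms are at most $4\kappa^2\theta_t/\eps$ on $\{\Lambda_{s-1,t-1}\le2,\ \check\Lambda_{t+1,t+1}\le2\}$.
\item At the last step, its terms are at most $4\kappa\theta_s/\eps$ on $E:=\{\Lambda_{s-1,s-1}\le2,\ \check\Lambda_{s+1,s+1}\le2\}$.
\end{itemize}
These bounds sum to at most $4\kappa^2\Theta/\eps$. Let $\Omega_s$ be the event that all the $\Lambda_{t,u}$, all the $\check\Lambda_{u,t}$ and $\Gamma_s^N[\1]/Z$ lie in $[1/2,3/2]$. One more application of Lemma~\ref{lem:mart} gives $\PP(\Omega_s^c)\le(4L+2)\exp(-N\eps/(96\kappa^2\Theta))$. On $\Omega_s$ we have $\pi_s^N(\{\star\})\le2\Gamma_s^N(\{\star\})/Z$, and the right-hand side has mean $2\theta_s$.

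\paragraph{Step 2: variance.}
Define the truncated increments
\[
D_t:=\1_{\{\Lambda_{t-1,t-1}\le2\}}(\Phi_t^N-\Phi_{t-1}^NF_t)\;,\qquad\check D_u:=\1_{\{\check\Lambda_{u+1,u+1}\le2\}}(\Psi_u^N-\Psi_{u+1}^NB_u)\;.
\]
They form two independent sequences of martingale differences. Since $\omega_t\le\kappa$, the conditional variance of $\Phi_t^N[\varphi]$ is at most $\kappa N^{-1}\Phi_{t-1}^N[\1]\,(\Phi_{t-1}^NF_t)[\varphi^2]$. The backward filter is treated in the same way. Thus, for bounded nonrandom $\varphi$,
\begin{equation}\label{eq:one}
\PE\left[D_t[\varphi]^2\right]\le\frac{2\kappa}NZ_{a,t-1}\Phi_t[\varphi^2]\;,\qquad\PE\left[\check D_u[\varphi]^2\right]\le\frac{2\kappa}NZ_{u+1,b}\Psi_u[\varphi^2]\;.
\end{equation}
For a function of two variables, apply the first bound conditionally on the backward filter and then apply the second. This gives
\begin{equation}\label{eq:two}
\PE\left[(D_t\otimes\check D_u)[\varphi]^2\right]\le\left(\frac{2\kappa}N\right)^2Z_{a,t-1}Z_{u+1,b}\,(\Phi_t\otimes\Psi_u)[\varphi^2]\;.
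\end{equation}

For $t<s<u$, the measures $Z\pi_t$, $Z\pi_u$ and $Z\pi_{t,u}$ have the following densities with respect to $\Phi_t$, $\Psi_u$ and $\Phi_t\otimes\Psi_u$:
\begin{gather*}
c_t:=F_{t+1}\cdots F_b\1\le\kappa Z_{t+1,b}\;,\qquad\check c_u:=B_{u-1}\cdots B_a\1\le\kappa Z_{a,u-1}\;,\\
c_{t,u}(x,x'):=(\delta_xF_{t+1}\cdots F_{u-1})[k_u(\cdot,x')]\le\kappa^2Z_{t+1,u-1}\;.
\end{gather*}
Inserting the factor $f(x_s)$ in these integrals gives $c_tf_t$, $\check c_uf_u$ and $c_{t,u}f_{t,u}$. This fixes versions of the conditional expectations, with $0/0=0$.

On $\Omega_s$ all the indicators equal one, so that
\[
\Phi_{s-1}^N=\Phi_{s-1}+\sum_{t<s}D_tF_{t+1}\cdots F_{s-1}\;,\qquad\Psi_{s+1}^N=\Psi_{s+1}+\sum_{u>s}\check D_uB_{u-1}\cdots B_{s+1}\;.
\]
Put $\tilde D:=\1_E\,(\Gamma_s^N-(\Phi_{s-1}^N\otimes\Psi_{s+1}^N)M_s)$. Since $\pi_s[f]=0$, on $\Omega_s$ we have
\[
\Gamma_s^N[f]=\tilde D[f]+\sum_{t<s}D_t[c_tf_t]+\sum_{u>s}\check D_u[\check c_uf_u]+\sum_{t<s<u}(D_t\otimes\check D_u)[c_{t,u}f_{t,u}]\;.
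\]
The terms on the right are defined on the whole probability space and are pairwise orthogonal in $\mathrm{L}^2$. We bound their second moments using \eqref{eq:star}, \eqref{eq:one}, \eqref{eq:two} and the bounds on the densities. A term with one index $t\ne s$ contributes at most $Z^2(2\kappa^2/(N\eps))\theta_t\pi_t[f_t^2]$. A term with two indices contributes at most $Z^2(2\kappa^2/(N\eps))^2\theta_{t,u}\pi_{t,u}[f_{t,u}^2]$. The argument that gave \eqref{eq:one} also gives
\[
\PE\left[\tilde D[f]^2\right]\le\frac{4\kappa}NZ_{a,s-1}Z_{s+1,b}\,Z\pi_s[f^2]=Z^2\frac{4\kappa}{N\eps}\theta_s\pi_s[f^2]\;.
\]
The result follows because $|\pi_s^N[f]|\le2|\Gamma_s^N[f]|/Z$ on $\Omega_s$.

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{proof:entropy}
We may assume that $\sP(A)>0$. Put $v:=\sigma^2$. Let $m(y)$ be the density of $Y$, let $m_A(y)$ be the density of $\sP(A,Y\in\cdot)$, and let $m_w(y)$ be the density of $(W,Y)$ with respect to $\nu(\rmd w)\rmd y$. We discard the $w$ for which $m_w$ vanishes identically. Each of these functions is the Gaussian convolution of a fixed measure, and so solves $\partial_vf=\frac12\Delta f$.

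We have $\theta=m_A/m$, and the conditional density of $W$ is $r_w:=m_w/m\le\rme^\beta$. Define
\[
K:=\int r_w\log r_w\,\nu(\rmd w)\in[0,\beta]\;,\qquad\mathcal I:=\int r_w|\nabla\log r_w|^2\,\nu(\rmd w)\;.
\]
Since $v\nabla\log r_w(y)=\sE[U|Y=y,W=w]-\sE[U|Y=y]$, we have $\mathcal I=V/v^2$.

Because $U$ is bounded, the first two derivatives of $\log r_w$ and $\log\theta$ in $y$ are bounded, uniformly in $w$. Their derivatives in $v$, and $\log\theta$ itself, grow at most linearly in $y$, while $m$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

\paragraph{Step 1: a monotone functional.}
Let $\mathcal Lf:=\partial_vf-\frac12\Delta f-\nabla\log m\cdot\nabla f$. Then $m\,\mathcal Lf=\partial_v(mf)-\frac12\Delta(mf)$, and therefore
\[
\mathcal L\theta=\mathcal Lr_w=0\;,\qquad\frac{\rmd}{\rmd v}\int mf\,\rmd y=\int m\,\mathcal Lf\,\rmd y\;.
\]
The chain rule gives $\mathcal LK=-\mathcal I/2$, and then
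\[
-\mathcal L(\theta K)=\frac12\theta\mathcal I+\nabla\theta\cdot\nabla K\;,\qquad-\mathcal L(\theta\log\theta)=\frac{|\nabla\theta|^2}{2\theta}\;.
\]
Since $r\log^2r\le1$ for $r\le1$,
\begin{equation}\label{eq:log2}
\int r_w\log^2r_w\,\nu(\rmd w)\le\beta^2+1\le2\beta^2\;.
\end{equation}
As $\int r_w\,\nu(\rmd w)=1$, we have $\nabla K=\int\log r_w\,\nabla r_w\,\nu(\rmd w)$. The Cauchy--Schwarz inequality yields $|\nabla K|^2\le2\beta^2\mathcal I$, whence
\[
|\nabla\theta\cdot\nabla K|\le\frac14\theta\mathcal I+2\beta^2\frac{|\nabla\theta|^2}\theta\;.
\]
It follows that the functional
\[
\mathcal F(v):=\int m\,(\theta K+4\beta^2\theta\log\theta)\,\rmd y=\int m_A\,(K+4\beta^2\log\theta)\,\rmd y
\]
satisfies
\begin{equation}\label{eq:dissip}
v^{-2}\,\sE[\theta V]=\sE[\theta\mathcal I]\le-4\mathcal F'(v)\;.
\end{equation}

\paragraph{Step 2: the integrated bound.}
We have $\sE[\theta]\le\alpha$ and $\theta\log(1/\theta)\le\theta\log(1/\alpha)+\alpha$. Hence $-4\beta^2\alpha\ell\le\mathcal F\le\alpha\beta$. The integral of \eqref{eq:dissip} in $v$ is thus at most $20\alpha\ell\beta^2$. Since $\rmd v=2\sigma\,\rmd\sigma$, this is the first claim.

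\paragraph{Step 3: the pointwise bound.}
We compute $\mathcal F'$ in a second way. Let $S:=(|\zeta|^2-n)/(2v)$ and $\bar S:=\sE[S^2|Y]^{1/2}$. Differentiating the Gaussian density in $v$ gives
\[
\partial_vm=m\,\sE[S|Y]\;,\qquad\partial_vm_A=m\,\sE[S\1_A|Y]\;,\qquad\partial_vm_w=m_w\,\sE[S|Y,W=w]\;.
\]
In particular, $\partial_vK$ is the conditional covariance of $\log r_W$ and $S$ given $Y$. By \eqref{eq:log2}, $|\partial_vK|\le\sqrt2\beta\bar S$. Now
\[
\mathcal F'(v)=\int\left\{(K+4\beta^2\log\theta+4\beta^2)\,\partial_vm_A+m_A\,\partial_vK-4\beta^2\theta\,\partial_vm\right\}\rmd y\;,
\]
so that
\begin{equation}\label{eq:Fprime}
|\mathcal F'(v)|\le\beta^2\,\sE\left[\1_A|S|\,(5+4\log(1/\theta))\right]+(4+\sqrt2)\beta^2\,\sE[\theta\bar S]\;.
\end{equation}
Write $\|S\|_\rho$ for the $\mathrm{L}^\rho$ norm under the Gaussian law, so that $\|S\|_2=\sqrt{n/2}/v$.

By independence, $\sE[\1_AS^2]\le\alpha\|S\|_2^2$. Moreover $\log(1/\theta)\le\log(1/\alpha)+\log_+(\alpha/\theta)$ and $\theta\log_+^2(\alpha/\theta)\le\alpha$. Minkowski's inequality then gives $\sE[\1_A\log^2\theta]=\sE[\theta\log^2\theta]\le\alpha\ell^2$. By the Cauchy--Schwarz inequality, the first expectation in \eqref{eq:Fprime} is at most $9\alpha\ell\|S\|_2$.

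For the second one we use Gaussian hypercontractivity \cite[Chapter~5]{janson}: a polynomial $S$ of degree two in a Gaussian vector satisfies $\|S\|_\rho\le(\rho-1)\|S\|_2$ for $\rho\ge2$. Take $\rho=2\ell$. Since $\theta\le1$, H\"older's and Jensen's inequalities give
\[
\sE[\theta\bar S]\le\alpha^{1-1/\rho}\|S\|_\rho\le2\sqrt\rme\,\alpha\ell\|S\|_2\;.
\]
Therefore $|\mathcal F'(v)|\le27\alpha\ell\beta^2\|S\|_2\le20\alpha\ell\beta^2\sqrt n/v$. Together with \eqref{eq:dissip}, this proves the second claim.

\subsection{Proof of Lemma~\ref{lem:poly}}\label{proof:poly}
We keep the notation of Section~\ref{proof:entropy}, and we may assume that $h$ is a monomial. Let $\delta_h(w,y)$ be the difference of conditional expectations in \eqref{eq:e}. Then $e_s(h)=\int\delta_h^2\,\rmd\mu$, where
\[
\mu(\rmd w,\rmd y):=\alpha^{-1}\frac{m_A(y)\,m_w(y)}{m(y)}\,\nu(\rmd w)\,\rmd y
\]
has mass at most one.

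Let $\partial$ be the derivative with respect to $y_{s,i}$, the $i$-th coordinate of $y_s$. With or without conditioning on $W$, applying $v\partial$ to a posterior mean gives the posterior covariance with $U_{s,i}$. Consequently, for all $j\ge0$,
\begin{equation}\label{eq:rec}
|\delta_{hz_i}|\le v|\partial\delta_h|+CR^c\left(|\delta_h|+|\delta_{z_i}|\right)\;,\qquad|\partial^j\delta_h|\le C_jR^{c+j}\;.
\end{equation}
Fix an integer $J\ge1$ and $0<\tau\le1/(R+1)$. Let $y^{(j)}$ be obtained from $y$ by adding $j\tau$ to $y_{s,i}$. By Taylor's formula, there are coefficients $\lambda_j$, depending only on $J$, such that
\[
\Big|\partial\delta_h(w,y)-\tau^{-1}\sum_{j=0}^J\lambda_j\delta_h(w,y^{(j)})\Big|\le C_J\tau^J\sup|\partial^{J+1}\delta_h|\;.
\]
We have $|\partial\log(m_Am_w/m)|\le(|y_{s,i}|+3R+3)/v$. On $\{|y_{s,i}|\le2/\tau\}$, the density of $\mu$ at $y$ is therefore at most $C_J$ times its value at $y^{(j)}$. The complement of this set has $\mu$-measure at most the probability that a centered Gaussian variable of variance $v$ exceeds $1/\tau$ in absolute value. This is at most $C_J\tau^{2J+2}$. With \eqref{eq:rec}, and with constants that now depend on $J$, we obtain
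\[
e_s(hz_i)\le CR^c\left(\tau^{-2}e_s(h)+e_s(z_i)+\tau^{2J}\right)\;.
\]
By induction on the degree $p\ge1$ of $h$,
\[
e_s(h)\le CR^c\tau^{-2(p-1)}\Big(\sum_ie_s(z_i)+\tau^{2J}\Big)\;.
\]
It remains to choose $\tau=N^{-\eta/(2p)}/(R+1)$ and $J\ge p/\eta$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}}\label{proof:main}
Let $\|h\|\le CR^p$ be the supremum of $|h|$ on $[-R-1,R+1]^d$. Put $\hat h_s:=\phi_{s|T}^N[h\circ H_s]$, so that $|\hat h_s|\le\|h\|$ almost surely. By A\ref{A3}, $\risk(h,\sigma)\le CR^{2p}$. Both theorems are therefore trivial if $N<768\kappa^2\log^2N$. Otherwise, by \eqref{eq:L},
\begin{equation}\label{eq:Lbounds}
\frac{N}{768\kappa^2\log^2N}\le L\le\frac{N}{384\kappa^2\log^2N}\;.
\end{equation}

Fix a block $\{a,\dots,b\}$. For $a\le t\le u\le b$, define a measure $\sP^{t:u}$ as follows. The path $X_{t:u}$ is distributed according to $\prod_{j=t}^uk_j(x_{j-1},x_j)\gamma_j^\star(\rmd x_j)$, with $x_{t-1}=\star$. The signal $U_j$ equals $H_j(X_j)$ if $X_j\ne\star$, and is an independent uniform point of the cube otherwise. Finally $Y_j=U_j+\sigma\zeta_j$. Comparison with \eqref{eq:path} shows that the law of the path given the observations is $\pi^{t:u}$.

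Write $\sP:=\sP^{a:b}$, and extend it to the particles by running the algorithm on $Y_{a:b}$. Each transition has mass at most one and gives mass $\eps$ to $\star$. Hence $\sP$ has mass at most one, and for $t<u$,
\begin{equation}\label{eq:mass}
\sE[\theta_t]=\sP(X_t=\star)\le\eps\;,\qquad\sE[\theta_{t,u}]=\sP(X_t=X_u=\star)\le\eps^2\;.
\end{equation}

\paragraph{Step 1: from the true model to $\sP$.}
Let $\mathcal E:=\{X_t\in C_t\text{ for }a\le t\le b+1\}$ and
\[
\bar h_s:=\PE[h(U_s)\,|\,Y_{a:b},X_{a-1},X_{b+1},\1_{\mathcal E}]\;.
\]
By the Markov property, $\bar h_s$ does not change if we also condition on the observations outside the block. Thus $\PE[\bar h_s|Y_{0:T}]=\phi_{s|T}[h\circ H_s]$. Given the observations, the particles are independent of the hidden chain. Jensen's inequality gives
\[
\mathrm{err}_s:=\PE\left[(\hat h_s-\phi_{s|T}[h\circ H_s])^2\right]\le\PE\left[(\hat h_s-\bar h_s)^2\right]\;.
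\]
Since $\PP(\mathcal E^c)\le2N^{-2}$, A\ref{A3} and the Cauchy--Schwarz inequality show that $\mathcal E^c$ contributes at most $CR^{2p}/N$.

To treat $\mathcal E$, let $\nu_0$ be the product of the law of $X_{a-1}$ and $\gamma_{b+1}$. Under $\sP$, draw a variable $W_0\in\Xset^2\cup\{\emptyset\}$ from the path alone. Its conditional law on $\Xset^2$ is
\[
\kappa^{-2}\,\1\{X_t\ne\star\text{ for }a\le t\le b\}\,k_a(x,X_a)\,k_{b+1}(X_b,x')\,\nu_0(\rmd x,\rmd x')\;,
\]
and the remaining mass is put on $\emptyset$. This law has density at most $2$ with respect to $(\nu_0+\delta_\emptyset)/2$, and so does the law of $W_0$ given $Y_{a:b}$.

The law of $((X_{a-1},X_{b+1}),X_{a:b},Y_{a:b})$ under $\PP$, restricted to $\mathcal E$, is proportional to the law of $(W_0,X_{a:b},Y_{a:b})$ under $\sP$, restricted to $\{W_0\ne\emptyset\}$. The factor is $\kappa^2(1-\eps)^{-(b-a+1)}\le4\kappa^2$. In this correspondence $\bar h_s$ becomes $\sE[h(U_s)|Y_{a:b},W_0]$. Let $e_s^\circ$ be the quantity \eqref{eq:e} for $W=W_0$, with $A$ the whole space and $\alpha=1$. We obtain
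\begin{equation}\label{eq:step1}
\mathrm{err}_s\le\frac{CR^{2p}}N+8\kappa^2e_s^\circ(h)+8\kappa^2\,\sE\left[(\hat h_s-\sE[h(U_s)|Y_{a:b}])^2\right]\;.
\end{equation}

\paragraph{Step 2: the Monte Carlo error.}
Let $\mathcal N$ be the number of visits to $\star$. By Jensen's inequality,
\[
\sE^{t:u}\left[\exp(\pi^{t:u}[\mathcal N])\right]\le\sE^{t:u}\left[\rme^{\mathcal N}\right]\le(1+(\rme-1)\eps)^L\le6\;.
\]
Since $k_t\le\kappa$, the marginal of $\sP$ on the times $t,\dots,u$ is at most $\kappa\sP^{t:u}$. A union bound over at most $2L$ intervals gives $\sP(\Theta>2\log N)\le12\kappa/N$. When $\Theta\le2\log N$, Proposition~\ref{prop:var} and \eqref{eq:Lbounds} bound the conditional probability of $\Omega_s^c$ by $6LN^{-2}$. Hence $\sP(\Omega_s^c)\le18\kappa/N$.

Let $h_s:=h\circ H_s$ on $C_s$, $h_s:=0$ on $\Xset\setminus C_s$, and $h_s(\star):=\sE[h(U_s)|X_s=\star,Y_s]$. Then $\pi_s[h_s]=\sE[h(U_s)|Y_{a:b}]$, and on $\Omega_s$,
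\[
|\hat h_s-\pi_s^N[h_s]|\le2\|h\|\,\pi_s^N(\{\star\})\;.
\]
Let $e_s^t$ and $e_s^{t,u}$ be the quantities \eqref{eq:e} for the choices
\[
(W,A,\alpha)=(X_t,\{X_t=\star\},\eps)\qquad\text{and}\qquad(W,A,\alpha)=((X_t,X_u),\{X_t=X_u=\star\},\eps^2)\;.
\]
For $f=h_s-\pi_s[h_s]$, we have $\sE[\theta_t\pi_t[f_t^2]]=\eps\,e_s^t(h)$ and $\sE[\theta_{t,u}\pi_{t,u}[f_{t,u}^2]]=\eps^2e_s^{t,u}(h)$. Proposition~\ref{prop:var}, \eqref{eq:mass} and \eqref{eq:step1} now give
\begin{equation}\label{eq:step2}
\mathrm{err}_s\le C\kappa^2\left\{R^{2p}\left(\frac\kappa N+\eps\right)+e_s^\circ(h)+\frac{\kappa^2}N\sum_{t\ne s}e_s^t(h)+\frac{\kappa^4}{N^2}\sum_{t<s<u}e_s^{t,u}(h)\right\}\;.
\end{equation}

\paragraph{Step 3: summation over the meeting times.}
The functions $k_t$ and $G_t$ are bounded by $\kappa$. By \eqref{eq:star}, for all observations and all $u\ge t+2$,
\[
\frac{\rmd\pi_t}{\rmd\gamma_t^\star}\le\kappa^3\frac{\theta_t}\eps\le\kappa^3L\;,\qquad\frac{\rmd\pi_{t,u}}{\rmd(\gamma_t^\star\otimes\gamma_u^\star)}\le\kappa^6\frac{\theta_{t,u}}{\eps^2}\le\kappa^6L^2\le N^3\;.
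\]
The reference measures, and the law of $(X_{a:b},U_{a:b},W_0)$ under $\sP$, do not depend on $\sigma$. Theorem~\ref{thm:entropy} therefore applies with $n\le dL$. For $e^t$ and $e^{t,u}$ we take $\beta=3\log N$, and $\ell\le3\log N$. For $e^\circ$ we take $\beta=\ell=1$.

For a nonnegative function of $\sigma\in[\sigma_-,\sigma_+]$, let $\langle\cdot\rangle$ denote either its integral or its supremum. Put $\varrho:=1$ in the first case and $\varrho:=\sqrt L$ in the second. For a coordinate function $h$,
\[
\Big\langle\sum_{s=a}^be_s^\circ(h)\Big\rangle\le C\varrho\;,\qquad\Big\langle\sum_{s=a}^be_s^t(h)\Big\rangle+\Big\langle\sum_{s=a}^be_s^{t,u}(h)\Big\rangle\le C\varrho\log^3N\;.
\]
There are at most $L$ times $t$ and $L^2$ pairs $(t,u)$, and $\kappa^2L\le N$. Summing \eqref{eq:step2} over the block gives
\begin{equation}\label{eq:block}
\frac1L\Big\langle\sum_{s=a}^b\mathrm{err}_s\Big\rangle\le C\kappa^2\left\{R^2\left(\frac\kappa N+\frac1L\right)+\frac\varrho L+\frac{\varrho\,\kappa^2\log^3N}N\right\}\;.
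\end{equation}
Since $T\ge N\ge L$, there are at most $2(T+1)/L$ blocks. Hence $\langle\risk(h,\cdot)\rangle$ is at most twice the right-hand side of \eqref{eq:block}. Theorem~\ref{thm:main} follows from \eqref{eq:Lbounds}.

For a polynomial $h$, first apply Lemma~\ref{lem:poly}, with $\eta/2$ in place of $\eta$, to each term $e_s^\circ$, $e_s^t$ and $e_s^{t,u}$ in \eqref{eq:step2}. The coefficients of these terms sum to at most $3$, so the additional terms $1/N$ are absorbed by $\kappa/N$. Thus \eqref{eq:block} holds with an extra factor $CR^cN^{\eta/2}$. Bounding the logarithms by $CN^{\eta/2}$ proves Theorem~\ref{thm:poly}.

\appendix
\section{A deviation inequality for martingales of empirical means}
The following Bernstein-type bound is used in Section~\ref{proof:var}.

\begin{lem}\label{lem:mart}
Let $(\Lambda_j,\mathcal G_j)_{0\le j\le n}$ be a martingale with $\Lambda_0=1$. Assume that, given $\mathcal G_{j-1}$, $\Lambda_j$ is the average of $N$ independent and identically distributed nonnegative variables. Assume that these variables are bounded by a constant $d_j$ on an event $E_j\in\mathcal G_{j-1}$, and that $\sum_jd_j\le D$. Let $\tau$ be the first $j$ such that $|\Lambda_j-1|>1/2$. Then
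\[
\PP\left(\tau\le n\text{ and }E_j\text{ holds for all }j\le\tau\right)\le2\exp\left(-\frac N{24D}\right)\;.
\]
\end{lem}
\begin{proof}
Put $\Sigma:=\sum_j\1_{E_j\cap\{\tau\ge j\}}(\Lambda_j-\Lambda_{j-1})$. On $E_j\cap\{\tau\ge j\}$, the $N$ variables lie in $[0,d_j]$ and have conditional mean $\Lambda_{j-1}\le3/2$. Their conditional variance is thus at most $3d_j/2$. Since $\rme^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives
\[
\PE\left[\rme^{\lambda\Sigma}\right]\le\exp\left(\frac{3\lambda^2D}{2N}\right)\;,\qquad|\lambda|\le N/D\;.
\]
On the event in the statement, $|\Sigma|>1/2$. Markov's inequality with $\lambda=\pm N/(6D)$ completes the proof.
\end{proof}

\end{document}
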